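# On the lower tail of the Horvitz-Thompson estimator under network interference

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Horvitz–Thompson (H-T) estimator is unbiased, but this does not tell us how often, or how far, it falls below its target. We answer both questions for Bernoulli($p$) designs on arbitrary undirected networks, with no condition on degrees or propensity scores. Consider nonnegative outcomes and either of the two exposures that define the direct effect. The H-T estimator underestimates the mean outcome with probability at least $p(1-p)/400$, and its lower tail is sub-Gaussian on a scale proportional to its mean absolute error. The main case is that of a treated unit with untreated neighbors. There the estimator is not monotone in the treatments, the order $p(1-p)$ is optimal, and no such bound holds on directed networks. Nor is there a bound for any positive exposure level in the binary or the symmetric exposure model.

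The argument also gives an exact criterion for consistency. The H-T estimator of the direct effect is consistent uniformly over bounded outcomes if and only if the two H-T estimates of the population size are ratio-consistent. Finally, we obtain finite-sample confidence intervals that are valid on every such network.

**Keywords and phrases:** network interference; direct effect; Horvitz-Thompson; small deviations; lower tail; consistency.

## 1. Introduction, Summary and Related work

### *1.1. Motivation*

Let $n_d$ be the number of units that receive a treatment–exposure combination $d$, and let $\hat n(d)$ be the corresponding H-T estimate of the population size $n$. In their study of the Hájek and ratio estimators, Karwa and Airoldi (2023) condition on the events $\hat n(d)<n$ and $n_d<E[n_d]$, and suggest enforcing them by re-randomization. Their Theorem 5.2 puts the probability of the first event near $1/2$ when degrees are bounded and propensity scores are bounded away from zero. Their Remark 3 notes that small or very unequal propensity scores may not be covered.

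Each of these events says that an H-T estimator underestimates a nonnegative mean. We therefore ask: *how unlikely can underestimation be, if nothing is assumed about the network?*

A sum of dependent nonnegative variables can be constant except for a rare collapse, and it then exceeds its mean almost always. The exposure "treated, with no treated neighbor" seems well suited to produce this behavior. Treating a unit switches on its own term and switches off the terms of its neighbors, and the two effects can cancel. On directed networks they can cancel almost perfectly. We show that on undirected networks they cannot.

### *1.2. Summary of contributions*

1. *An exponential inequality:* We bound the Laplace transform of the H-T estimator for any exposure that prescribes a pattern of treatments. No monotonicity is required, and the bound is exact without interference (Theorem 3.1).
2. *Network-free lower tails:* For the direct-effect exposures, we bound the size of underestimation from above and its probability from below (Theorems 4.1 and 4.2).
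3. *Consistency and inference:* The mean absolute error of $\hat n(d)/n$ controls the error for all bounded outcomes (Theorem 5.1). This gives a necessary and sufficient condition for consistency. We also construct finite-sample confidence intervals.
4. *A dichotomy:* In the binary and symmetric exposure models, $P(\hat n(d)<n)$ has a positive network-free lower bound if and only if the exposure level is zero (Theorem 6.1).

### *1.3. Related Work*

For independent summands, the probability of falling near or below the mean is now well understood. The sharp form of the inequality of Feige (2006) was proved for unit slack by Fu et al. (2026) and Nie and Wei (2026), building on Vlassis and Thomas (2026). Ling (2026) proved the more general conjecture of Samuels. Our question on a network without edges is essentially that of Milojević and Sudakov (2026), whose conjecture is proved in arXiv:2612.17934. For polynomials in independent bits, hypercontractivity gives a bound that is exponentially small in the degree (O'Donnell, 2014, Chapters 9–10). For the H-T estimator, that degree grows with the largest neighborhood.

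The lower tail inequality of Janson (1990), extended by Riordan and Warnke (2015), applies to sums of monotone indicators. It covers untreated units with untreated neighbors, on a scale at least as large as the standard deviation. It does not cover treated units with untreated neighbors. For convex functions of Gaussian vectors, Paouris and Valettas (2018) obtain sub-Gaussian lower tails on an $L^1$ scale. Theorem 4.1 has the same form.

Aronow and Samii (2017) give sufficient conditions for consistency by bounding the variance. Sävje et al. (2021) show that Chebyshev's inequality can be sharp under unknown interference. Sandoval et al. (2026) study nonasymptotic intervals without interference.

Our proofs borrow three ideas. The induction step in Theorem 3.1 follows the four functions theorem of Ahlswede and Daykin (1978). Comparing two assignments through the terms they share follows the certificate arguments of Talagrand (1995). Lemma B.1 is a truncated version of the weak-type square function inequality of Burkholder (1966).

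## 2. The H-T estimator under Network Interference

Let $G$ be a simple graph on $\{1,\dots,n\}$ with neighborhoods $N_i$. Unless stated otherwise, $G$ is undirected. The treatments $Z_1,\dots,Z_n$ are independent Bernoulli($p$), where $0<p<1$ and $q=1-p$. In the *symmetric* exposure model, the exposure level $e$ of a unit is its number of treated neighbors. In the *binary* model, $e=1$ if that number is positive and $e=0$ otherwise.

Fix $d=(z,e)$. Let $I_i$ indicate that unit $i$ has treatment $z$ and exposure level $e$, and assume $\pi_i=P(I_i=1)>0$. For fixed potential outcomes $y_i=Y_i(d)\ge0$, write

$$\theta(y)=\frac1n\sum_i y_i,\qquad \hat\theta(y)=\frac1n\sum_i\frac{y_iI_i}{\pi_i},\qquad b(y)=E|\hat\theta(y)-\theta(y)|.$$

Thus $\hat n(d)=n\hat\theta(\mathbf 1)$ and $n_d=n\hat\theta(\pi)$. Inequalities between vectors are coordinatewise.

The *direct effect* is the difference between the mean outcomes under $(1,0)$ and $(0,0)$. For these two combinations,

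$$I_i=\mathbf 1\{Z_i=z\}\prod_{j\in N_i}(1-Z_j).$$

All the $I_i$ vanish when every unit receives $1-z$, so $b(y)>0$ whenever $y\ne0$. Exchanging the treatment labels transfers our results for $(z,0)$ to the exposure "all neighbors treated".

Let $\Lambda(x)=\log E e^{x(Z_1-p)}$, and let $\varphi=\log(q/p)/(q-p)$, with $\varphi=2$ at $p=1/2$. We use the inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013):

$$\Lambda(x)\le \frac{x^2}{4\varphi}\quad\text{for all real }x.\tag{1}$$

## 3. An exponential inequality for pattern exposures

We call $d$ a *pattern exposure* if there are disjoint sets $T_i,C_i$ with

$$I_i=\prod_{j\in T_i}Z_j\prod_{j\in C_i}(1-Z_j).$$

Both $(1,0)$ and $(0,0)$ are of this kind. We reveal the treatments one at a time, and keep separate accounts of what each one can create and what it can destroy.

**Definition 1** (Greedy revelation)**.** *Given a vector $u\ge0$, start from the values $V_i=u_i/n$. At step $t=1,\dots,n$, let $j=j_t$ be the unrevealed unit with the largest current $V_j$, breaking ties by index. Put*

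$$U_t=\frac1p\sum_{i:\,j\in T_i}V_i,\qquad L_t=\frac1q\sum_{i:\,j\in C_i}V_i.$$

*Then reveal $\xi_t=Z_j$. Multiply $V_i$ by $\xi_t/p$ if $j\in T_i$, and by $(1-\xi_t)/q$ if $j\in C_i$.*

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. These variables are independent Bernoulli($p$), and $U_t,L_t$ are $\mathcal F_{t-1}$-measurable. After step $t$ we have $\sum_iV_i=E[\hat\theta(u)\mid\mathcal F_t]$. Hence the martingale $M_t=E[\hat\theta(u)\mid \mathcal F_t]-\theta(u)$ has increments

$$M_t-M_{t-1}=(\xi_t-p)(U_t-L_t).\tag{2}$$

**Theorem 3.1.** *Consider a pattern exposure. For $\lambda\ge0$, let $A(\lambda)=\sum_t[\Lambda(-\lambda U_t)+\Lambda(\lambda L_t)]$, computed from $u$. Then, for every $0\le y\le u$,*

$$E\,e^{\lambda(\theta(y)-\hat\theta(y))}\cdot E\,e^{-A(\lambda)}\le1 .$$

Equality holds for $d=(z,0)$ when $G$ has no edges and $y=u$. Since $A(\lambda)$ enters through $Ee^{-A(\lambda)}$, it only needs to be small with constant probability. Rare assignments with enormous weights, which can dominate the variance, have almost no effect on the bound.

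## 4. The lower tail on undirected networks

**Theorem 4.1** (Size of underestimation)**.** *Let $d$ be $(1,0)$ or $(0,0)$. Let $0\le y\le u$ with $u\ne0$, and put $\sigma=94\,b(u)/(pq)$. On every undirected network, for all $\lambda,x\ge0$,*

$$E\,e^{\lambda(\theta(y)-\hat\theta(y))}\le2e^{\lambda^2\sigma^2/(4\varphi)},\qquad P\big(\hat\theta(y)\le\theta(y)-x\big)\le2e^{-\varphi x^2/\sigma^2}.$$

**Theorem 4.2** (Probability of underestimation)**.** *Let $d$ be $(1,0)$ or $(0,0)$. On every undirected network, for every nonzero $y\ge0$,*

$$P\big(\hat\theta(y)<\theta(y)\big)\ge\frac{pq}{400}.$$

*In particular, this bound holds for $P(\hat n(d)<n)$ and for $P(n_d<E[n_d])$.*

By (2), the fluctuations of the estimator reflect only the differences $U_t-L_t$, whereas Theorem 3.1 involves $U_t$ and $L_t$ separately. The following lemma closes this gap.

**Lemma 4.1.** *In the setting of Theorem 4.1, $\sum_t(U_t^2+L_t^2)\le\sigma^2$ with probability at least $1/2$.*

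Exact cancellation does occur at individual steps. However, the greedy order ensures that a unit at which the two accounts nearly cancel has many unrevealed neighbors. If that unit is treated, symmetry of the network removes the terms of all those neighbors, so no cancellation is possible when they are revealed. The proof charges each cancellation to these later steps.

**Remark 1.** *There is no comparable bound for the upper tail. On the complete graph with $d=(1,0)$, the ratio $\hat n(d)/n$ equals $1/\varepsilon$ with probability $\varepsilon=npq^{n-1}$, while $b(\mathbf 1)\le2$.*

## 5. Consistency and confidence intervals for the direct effect

For $d=(1,0)$ the terms of adjacent units are negatively correlated. One might therefore expect that $\hat n(d)$ can be stable while the estimator fails for other outcomes. The next result rules this out, with a constant that does not depend on $p$.

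**Theorem 5.1.** *Let $d$ be $(1,0)$ or $(0,0)$, and let $0\le y\le u$. On every undirected network, for all $x>0$,*

$$P\big(|\hat\theta(y)-\theta(y)|>x\big)\le 2600\,b(u)/x .$$

**Corollary 1.** *Consider any sequence of undirected networks and treatment probabilities. The H-T estimator of the direct effect is consistent, uniformly over potential outcomes in $[0,1]$, if and only if $\hat n(d)/n\to1$ in probability for both $d=(1,0)$ and $d=(0,0)$.*

For inference at level $\alpha\in(0,1)$, compute $A(\lambda)$ for the combination $d$ with $u=\mathbf 1$, and define

$$r_d=\inf_{\lambda>0}\frac{\log(4/\alpha)-\log Ee^{-A(\lambda)}}{\lambda},\qquad \mathcal I_d=\Big[\hat\theta(y)+1-\frac{\hat n(d)}n-r_d,\ \ \hat\theta(y)+r_d\Big].$$

The interval is empty if its endpoints are reversed. The number $r_d$ does not depend on the outcomes.

**Corollary 2.** *Suppose the potential outcomes lie in $[0,1]$. The set of differences $\mathcal I_{(1,0)}-\mathcal I_{(0,0)}$ contains the direct effect with probability at least $1-\alpha$. With $b_d=E|\hat n(d)/n-1|$, the expected length of $\mathcal I_d$ is at most*

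$$\frac{b_d}2+2r_d\le b_d\left(\frac12+\frac{188}{pq}\sqrt{\frac{\log(8/\alpha)}{\varphi}}\right).$$

For fixed $p$ and $\alpha$, these intervals therefore shrink whenever the H-T estimator is uniformly consistent.

## 6. Sharpness, and exposures with no network-free bound

Let $c(d,p)$ be the infimum of $P(\hat n(d)<n)$ over all undirected networks with positive propensity scores.

**Theorem 6.1.** *In the binary and symmetric exposure models, $c((z,e),p)>0$ if and only if $e=0$. Moreover,*

$$\frac{pq}{400}\le c((1,0),p)\le\min(p,q),\qquad \frac{pq}{400}\le c((0,0),p)\le p.$$

*For $e=0$, the value $p$ is approached along networks with $\max_i\pi_i\to0$.*

Since $\min(p,q)\le2pq$, the order in Theorem 4.2 is optimal for $(1,0)$ at every $p$. It is optimal for $(0,0)$ when $p\le1/2$.

**Proposition 6.1.** *In the symmetric model, fix $p$ and $d=(z,e)$ with $e\ge1$. There are undirected networks along which $\hat n(d)/n\to1$ in probability, although $\hat\theta(y)$ is inconsistent for some outcomes in $\{0,1\}$.*

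**Remark 2.** *Theorem 4.2 fails on directed networks. Take $N_i=\{1,\dots,i-1\}$ and $d=(1,0)$. Only the first treated unit receives $d$, so $n_d$ is the indicator that some unit is treated. Hence $P(n_d<E[n_d])=q^n$.*

## 7. Implications for Practitioners

*Checking a design:* For direct effects under a Bernoulli design, it is enough to simulate the two population-size estimates before the experiment. The relevant summary is their mean absolute error. A single unit contributes at most $2/n$ to $b_d$, however small its propensity score, whereas it can make the variance arbitrarily large. Computing $r_d$ requires only means of the variables $e^{-A(\lambda)}$, which lie in $[0,1]$.

*Re-randomization:* For $e=0$, the event $\hat n(d)<n$ is reached within $400/(pq)$ draws on average. Small propensity scores do not make its probability close to $1/2$. At $p=0.01$, about 100 draws can be needed, and for $e\ge1$ there is no network-free limit. The guarantee concerns one exposure at a time. Without edges, the events for $(1,0)$ and $(0,0)$ are disjoint.

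## 8. Discussion

On an undirected network, the H-T estimator of either direct-effect mean has a light lower tail and falls below its target with probability bounded away from zero. For treated units, this comes from the symmetry of interference, which limits the cancellation between a unit and its neighbors.

Our constants are not optimized, and we do not determine the exact value of $c((1,0),p)$. Completely randomized designs need a different formulation. Without edges they make $\hat n(d)$ constant, so it cannot control other outcomes. It would also be useful to know which threshold exposures, such as "at most $k$ treated neighbors", satisfy a version of Theorem 4.2.

## Appendix A: Missing proofs from Section 3

### A.1. Proof of Theorem 3.1

We prove a more general statement by induction on the number of treatment variables. Take any finite family of patterns, possibly with empty requirements, and any rule that chooses the next variable from the values already revealed. Given initial values $0\le v\le V$, put $f_v=\sum_iv_iI_i/\pi_i$ and compute $A=A(\lambda)$ from $V$. We claim that

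$$Ee^{-\lambda f_v}\cdot Ee^{-A}\le e^{-\lambda\sum_iv_i}.\tag{3}$$

The theorem is the case $v=y/n$, $V=u/n$. With no variables, (3) is an equality.

Let $j$ be the first variable revealed, and delete it from every pattern. For $x\in\{0,1\}$, let $v^x$ and $V^x$ be the values updated as in Definition 1 when $Z_j=x$. Let $v^*$ be $v$ with zeros at all patterns that involved $j$. Then $v^*\le v^x\le V^x$ for both values of $x$.

Let $m=\sum_iv_i^*$. Define $U'\le U_1$ and $L'\le L_1$ as in Definition 1, with $v$ in place of $V$. The sums of the entries of $v^1$, $v^0$ and $v$ are $m+U'$, $m+L'$ and $m+pU'+qL'$, respectively.

Let $A'$ be $A$ without its first summand, and put

$$F_x=e^{\lambda m}E[e^{-\lambda f_v}\mid Z_j=x],\qquad H_x=E[e^{-A'}\mid Z_j=x].$$

Write $a=e^{-\lambda U'}$ and $c=e^{-\lambda L'}$. The induction hypothesis for $v^x\le V^x$ gives

$$F_1H_1\le a,\qquad F_0H_0\le c .$$

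Since $f_{v^x}\ge f_{v^*}$, the hypothesis for $v^*\le V^{1-x}$ gives $F_1H_0\le1$ and $F_0H_1\le1$. The product of these last two numbers is at most $ac$. Two numbers in $[0,1]$ have sum at most one plus their product, so $F_1H_0+F_0H_1\le1+ac$. Therefore

$$
\begin{aligned}
(pF_1+qF_0)(pH_1+qH_0)&\le p^2a+q^2c+pq(1+ac)\\
&=(pa+q)(p+qc)\\
&=\exp\{-\lambda(pU'+qL')+\Lambda(-\lambda U')+\Lambda(\lambda L')\}.
\end{aligned}
$$

The function $\Lambda$ is convex with its minimum at zero. Hence $\Lambda(-\lambda U')+\Lambda(\lambda L')$ is at most the first summand of $A$, which is a constant. This proves (3). □

## Appendix B: Missing proofs from Section 4

Write $b=b(u)$ and $R_t=|U_t-L_t|$, and define

$$\psi(x)=\min(x^2,x)\quad(x\ge0),\qquad \omega_t=\xi_t+\frac{2p}q(1-\xi_t).$$

Since $\psi(x)/x$ is nondecreasing, $\psi$ is superadditive and $\psi(qx)\le q\psi(x)$. Let $h$ be the convex function equal to $x^2$ for $|x|\le2$ and to $4|x|-4$ otherwise. A first passage time is infinite if the passage never occurs.

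### B.1. Two lemmas

**Lemma B.1.** *Let $W_0=0$ and $W_t-W_{t-1}=(\xi_t-p)g_t$, where $g_t$ is $\mathcal F_{t-1}$-measurable. Let $\tau$ be the first $t$ with $|W_t|>1$. Then*

$$pq\,E\sum_{t\le\tau\wedge n}\psi(|g_t|)+P(\tau\le n)\le4E|W_n|,\tag{4}$$

$$E\min\Big(1,\ q\sum_{t\le n}\omega_t\psi(|g_t|)\Big)\le12E|W_n|.\tag{5}$$

*Proof.* For $|w|\le1$, the function $g\mapsto Eh(w+(\xi_t-p)g)-h(w)$ is convex and equals $pqg^2$ on $[-1,1]$. It is therefore at least $pq\,\psi(|g|)$ for every $g$. Summing over $t\le\tau\wedge n$ bounds the first term of (4) by $Eh(W_{\tau\wedge n})$. Now (4) follows from

$$h(w)+\mathbf 1\{|w|>1\}\le4|w|\qquad\text{and}\qquad E|W_{\tau\wedge n}|\le E|W_n|.$$

The minimum in (5) is at most $q\sum_{t\le\tau\wedge n}\omega_t\psi(|g_t|)+\mathbf 1\{\tau\le n\}$. Since $E[\omega_t\mid\mathcal F_{t-1}]=3p$, (5) follows from (4). □

Call step $t$ *contested*, and write $t\in\mathcal C$, if $0<U_t<2L_t$. This event is $\mathcal F_{t-1}$-measurable. For $d=(0,0)$ there are no contested steps, because $U_t=0$.

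For $t\in\mathcal C$ with $\xi_t=1$, let $J_t$ consist of the later steps that reveal a neighbor of $j_t$, up to and including the first one that reveals a treated neighbor. If no neighbor is treated, $J_t$ contains all of these steps. For every other $t$, put $J_t=\varnothing$. Finally, let

$$S_k=\sum_{t\le k,\ t\in\mathcal C}\xi_t\psi(U_t).$$

**Lemma B.2.** *On an undirected network:*

1. *If $t\in\mathcal C$ and $\xi_t=1$, then $\sum_{s\in J_t}\omega_s\ge1$.*
2. *For every step $s$, $\sum_{t:\,s\in J_t}U_t\le qR_s$.*
3. *$E\min(1,S_n)\le12b$.*

*Proof.* We may assume $d=(1,0)$. By symmetry of the network,

$$U_t=\frac{V_{j_t}}p,\qquad L_t=\frac1q\sum_{i\in N_{j_t}}V_i,$$

where the values are those just before step $t$.

(1) Since $V_{j_t}>0$, every revealed neighbor of $j_t$ is untreated and so has value zero. Let $m$ be the number of unrevealed neighbors. By the greedy rule, each has value at most $V_{j_t}=pU_t$. Thus $U_t/2<L_t\le mpU_t/q$, which gives $2pm/q>1$. Either $J_t$ contains a step with $\xi_s=1$, of weight 1, or it contains $m$ steps of weight $2p/q$.

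(2) Suppose $s\in J_t$. Unit $j_s$ has the treated neighbor $j_t$, so its value before step $s$ is zero. Hence $U_s=0$ and $R_s=L_s$. The value of $j_t$ became $U_t$ at step $t$, and before step $s$ it has changed only by factors of $1/q$. It therefore contributes at least $U_t$ to $qL_s$. Different steps $t$ correspond to different units, so these contributions add.

(3) By parts 1 and 2 and the properties of $\psi$,

$$S_n\le\sum_s\omega_s\sum_{t:\,s\in J_t}\psi(U_t)\le\sum_s\omega_s\psi(qR_s)\le q\sum_s\omega_s\psi(R_s).$$

Apply (5) to the martingale $M$ in (2), for which $E|M_n|=b$. □

### B.2. Proof of Lemma 4.1

Rescaling $u$ preserves the order of revelation, so we may assume $\sigma=1$, that is, $b=pq/94$.

At an uncontested step, either $U_t=0$ or $U_t\ge2L_t$. In both cases $U_t^2+L_t^2\le5R_t^2$. At a contested step, $L_t^2\le(U_t+R_t)^2\le\frac54U_t^2+5R_t^2$. Consequently,

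$$\Gamma^2:=\sum_t(U_t^2+L_t^2)\le5\sum_tR_t^2+\frac94\sum_{t\in\mathcal C}U_t^2.\tag{6}$$

Let $\tau$ be as in Lemma B.1 for $M$. Then

$$\min\Big(1,\sum_tR_t^2\Big)\le\sum_{t\le\tau\wedge n}\psi(R_t)+\mathbf 1\{\tau\le n\}.$$

By (4), the left side has expectation at most $4b/(pq)$.

For the last sum in (6), put $Q_k=\min(1,\sum_{t\le k,\,t\in\mathcal C}U_t^2)$. The increments $Q_t-Q_{t-1}$ are $\mathcal F_{t-1}$-measurable, sum to at most 1, and are bounded by $\psi(U_t)\mathbf 1\{t\in\mathcal C\}$. By Lemma B.2,

$$p\,EQ_n=E\sum_t\xi_t(Q_t-Q_{t-1})\le E\min(1,S_n)\le12b.$$

Substituting both estimates in (6) gives

$$P(\Gamma>1)\le E\min(1,\Gamma^2)\le\frac{20b}{pq}+\frac{27b}p\le\frac{47b}{pq}=\frac12.\qquad\square$$

### B.3. Proof of Theorem 4.1

By (1), $A(\lambda)\le\lambda^2\Gamma^2/(4\varphi)$. Lemma 4.1 then gives

$$Ee^{-A(\lambda)}\ge\tfrac12e^{-\lambda^2\sigma^2/(4\varphi)}.\tag{7}$$

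The first claim follows from Theorem 3.1. The second follows from Markov's inequality with $\lambda=2\varphi x/\sigma^2$. □

### B.4. Proof of Theorem 4.2

We first record that $\varphi\ge2$ and $\varphi\ge\log(1/(pq))$. With $w=q-p$, we have $\varphi=2\sum_{k\ge0}w^{2k}/(2k+1)$ and

$$\varphi-\log\frac1{pq}=2-\log4-\sum_{k\ge1}\frac{w^{2k}}{k(2k+1)}\ge0,$$

because the last series equals $2-\log4$ at $|w|=1$.

Take $u=y$. Let $K=\{\hat\theta(y)<\theta(y)\}$ and $\gamma=P(K)$, which is positive since $b>0$. Unbiasedness gives $E[\theta(y)-\hat\theta(y)\mid K]=b/(2\gamma)$. By Jensen's inequality on $K$ and Theorem 4.1,

$$\gamma\,e^{\lambda b/(2\gamma)}\le2e^{\lambda^2\sigma^2/(4\varphi)}\quad\text{for all }\lambda\ge0.$$

Put $x=pq/\gamma$, so that $b/(2\gamma\sigma)=x/188$. Optimizing over $\lambda$ yields

$$\varphi\,(x/188)^2\le\log(2/\gamma)=\log(2x)+\log\frac1{pq}.$$

If $x\ge400$, the two bounds on $\varphi$ imply $(x/188)^2\le1+\frac12\log(2x)$. At $x=400$ the left side exceeds $4.52$ and the right side is below $4.35$. The left side also grows faster for $x\geq 400$. This contradiction shows that $x<400$. □

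## Appendix C: Missing proofs from Section 5

### C.1. Proof of Theorem 5.1

Rescale so that $x=1$, and keep the notation of Appendix B. Let $\tau$ be the first $t$ with $|M_t|>1$, and let $\rho$ be the first $t$ with $S_t>1$. Lemmas B.1 and B.2 give $P(\tau\le n)\le4b$ and $P(\rho\le n)\le12b$.

We first bound the overshoot at $\rho$. On $\{\rho\le n\}$, step $\rho$ is contested and $\xi_\rho=1$. For $s\in J_\rho$, Lemma B.2(2) gives $q\,\psi(R_s/U_\rho)\ge q\,\psi(1/q)=1$. By Lemma B.2(1),

$$q\sum_{s>\rho}\omega_s\psi(R_s/U_\rho)\ge1.$$

Apply (5), conditionally on $\mathcal F_\rho$, to the martingale $(M_s-M_\rho)/U_\rho$, $s\ge\rho$. It gives $U_\rho\le12E[\,|M_n-M_\rho|\mid\mathcal F_\rho]$, and hence $E[U_\rho;\rho\le n]\le24b$. Since $\psi(U_\rho)\le U_\rho$,

$$p\,E\sum_{t\le\rho\wedge n,\ t\in\mathcal C}\psi(U_t)=ES_{\rho\wedge n}\le E\min(1,S_n)+24b\le36b.\tag{8}$$

Now let $M'_t=E[\hat\theta(y)\mid\mathcal F_t]-\theta(y)$, using the order of revelation determined by $u$. Its increments are $(\xi_t-p)g_t$, where $g_t=U'_t-L'_t$ with $0\le U_t'\le U_t$ and $0\le L_t'\le L_t$. Thus

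$$|g_t|\le\max(U_t,L_t)\le2\max\big(R_t,\ U_t\mathbf 1\{t\in\mathcal C\}\big),$$

and so $\psi(|g_t|)\le4\psi(R_t)+4\psi(U_t)\mathbf 1\{t\in\mathcal C\}$.

The derivative $h'$ is 2-Lipschitz and bounded by 4, so

$$h(w+\Delta)-h(w)-h'(w)\Delta\le\min(\Delta^2,8|\Delta|).$$

The conditional expected increment of $h(M'_t)$ is therefore at most $16pq\,\psi(|g_t|)$. With $\nu=\tau\wedge\rho\wedge n$, (4) and (8) give $Eh(M'_\nu)\le64(4b+36b)$. Finally,

$$P(|M'_n|>1)\le P(\tau\le n)+P(\rho\le n)+Eh(M'_\nu)\le2576\,b.\qquad\square$$

### C.2. Proof of Corollary 1

For necessity, set all potential outcomes to 1 under one combination and to 0 under the other. For sufficiency, unbiasedness gives $b(\mathbf 1)=2E(1-\hat n(d)/n)_+$, which tends to zero by bounded convergence. Apply Theorem 5.1 with $u=\mathbf 1$ to each combination. □

### C.3. Proof of Corollary 2

Theorem 3.1 and Markov's inequality give $P(\theta(y)-\hat\theta(y)>r_d)\le\alpha/4$ for every $0\le y\le\mathbf 1$. This justifies the upper endpoint of $\mathcal I_d$. Applied to $\mathbf 1-y$, it justifies the lower endpoint. A union bound over the four endpoints proves coverage.

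The length of $\mathcal I_d$ is at most $(\hat n(d)/n-1)_++2r_d$, whose mean is $b_d/2+2r_d$. By (7), $r_d\le\sigma\sqrt{\log(8/\alpha)/\varphi}$ with $\sigma=94b_d/(pq)$. □

## Appendix D: Missing proofs from Section 6

Any set of $o(n)$ units makes a nonnegative contribution to $\hat n(d)/n$ with mean $o(1)$. Such units can be ignored in limits in probability.

### D.1. Proof of Theorem 6.1

*The case $e=0$.* The lower bounds are Theorem 4.2. For a single isolated unit and $d=(1,0)$, we have $P(\hat n(d)<n)=q$.

Next, join a hub, labeled 0, to all members of many disjoint cliques of size $k$. Every propensity score is at most $q^k$. Given $Z_0$, the contributions of the cliques are independent and identically distributed. As their number grows, $\hat n(d)/n\to(1-Z_0)/q$ in probability, so $P(\hat n(d)<n)\to p$. This holds for every $k$, so we may also let $k\to\infty$ slowly.

*The case $e\ge1$.* Take $k\ge e$ hubs and many other units, each adjacent only to hubs. Let $m(S)$ be the number of treated hubs in a set $S$, and let $m$ be the total number of treated hubs. We will arrange that, as $n\to\infty$,

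$$\frac{\hat n(d)}n\to\frac{\mathbf 1\{m\ge e\}}{P(m\ge e)}\quad\text{in probability}.\tag{9}$$

Then $P(\hat n(d)<n)\to P(m<e)$, which tends to zero as $k\to\infty$.

In the binary model, join every other unit to all the hubs. The law of large numbers for the units' own treatments gives (9).

In the symmetric model, we use the identity

$$\mathbf 1\{m\ge e\}=\sum_{|S|\ge e}c_S\,\mathbf 1\{m(S)=e\},\qquad c_S=\frac{e}{|S|\binom k{|S|}}.$$

To verify it, put the hubs in uniformly random order. The summand for $S$ is the probability that $S$ is the initial segment ending at the $e$-th treated hub.

Taking expectations shows that the numbers $w_S=c_SP(m(S)=e)/P(m\ge e)$ sum to one. Give the neighborhood $S$ to a fraction $w_S+o(1)$ of the other units. Then $\hat n(d)/n$ converges to $\sum_Sw_S\mathbf 1\{m(S)=e\}/P(m(S)=e)$, which is the limit in (9). □

### D.2. Proof of Proposition 6.1

Choose an integer $k>e/p$ and $w\in(0,1)$ such that

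$$\frac wp+(1-w)\frac e{kp}=1.\tag{10}$$

Take one hub, labeled 0, and $r$ groups of $r$ units. Each group has its own set of auxiliary units, and its members are adjacent exactly to these and to the hub. A fraction $w+o(1)$ of the groups have $e-1$ auxiliary units, and the others have $k-1$. The hub and the auxiliary units number $o(n)$ as $r\to\infty$.

For a group member of degree $\ell$, Bayes' rule gives $E[I_i/\pi_i\mid Z_0=1]=e/(\ell p)$. By (10), the average of these conditional means tends to 1. The unconditional means equal 1, so the same limit holds given $Z_0=0$. Given $Z_0$, the group averages are independent and bounded. Hence $\hat n(d)/n\to1$ in probability.

Let $y$ indicate the group members of degree $e$. Then $\theta(y)\to w$, whereas $\hat\theta(y)=0$ whenever $Z_0=0$. □

## References

R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 43:183–185, 1978.

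P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 11:1912–1947, 2017.

D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18(3), 2013.

D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 37:1494–1504, 1966.

U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35:964–984, 2006.

W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, and Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1:221–229, 1990.

V. Karwa and E. M. Airoldi. On the admissibility of Horvitz-Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234, 2023.

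M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Uncertainty in Artificial Intelligence*, 1998.

Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.

A. Milojević and B. Sudakov. On the probability a weighted Bernoulli sum exceeds its mean. arXiv:2606.30287, 2026.

Z. Nie and J. Wei. On Feige's conjecture. arXiv:2607.24528, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46:1441–1454, 2018.

O. Riordan and L. Warnke. The Janson inequalities for general up-sets. *Random Structures & Algorithms*, 46:391–395, 2015.

R. J. Sandoval, S. Balakrishnan, A. Feller, M. I. Jordan, and I. Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744, 2026.

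F. Sävje, P. M. Aronow, and M. G. Hudgens. Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 49:673–701, 2021.

*A sharp bound for weighted Bernoulli sums at their means.* arXiv:2612.17934, 2026.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.
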